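# On the Fine-Grained I/O Complexity of Deep Attention Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

For one attention layer, the backward pass is known to need no more I/O than the forward pass, up to a constant. The matching lower bounds assume that the algorithm forms the attention scores. We study a stack of $L$ softmax attention layers and make no such assumption: our lower bounds hold for every exact program built from arithmetic, square roots, comparisons, $\exp$ and $\log$. Let $n$ be the sequence length, $d$ the head dimension and $M=c\,nd$ the cache size. Allow $r$ times as many exponentials and logarithms as the forward pass uses. For every fixed integer $r\ge2$ and polynomially long sequences, the backward pass has I/O complexity $\Theta(Lnd/c^{r-2})$ until $c$ reaches order $L^{1/(r-1)}$, and $\Theta(nd)$ beyond that point. The forward pass needs only $\Theta(nd)$ throughout. Moreover, every program is matched up to constants, at all these cache sizes simultaneously, by one nested checkpointing schedule. It follows that for $r\ge3$ no cache-oblivious backward pass is optimal. The proofs use Ax's transcendence theorem to derive pebbling rules from the correctness of the program.

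## 1 Introduction

Training a large language model requires a backward pass through many attention layers, and much of its cost lies in moving data between a fast *cache* and a slow *memory*. FlashAttention [DFE+22] evaluates one layer with $O(n^2d^2/M)$ transfers. Saha and Ye [SY24] proved a matching forward lower bound for $d^2\le M\le nd$. Li et al. [LLS+24] then determined the cost of the backward pass under standard matrix multiplication, and found that it has the same order as the forward cost.

These results leave two gaps. First, they concern one layer. Once an $n\times d$ activation fits in the cache, the forward pass crosses any number of layers without writing an intermediate result. Backpropagation needs the activations in reverse order, so it keeps them, offloads them, or recomputes them. This is the usual situation when the cache is the memory of an accelerator.

Second, the lower bounds prescribe which intermediate values are computed. A program that only has to output the gradient might instead invert layers, propagate derivatives forward, or exponentiate combinations of scores from different layers. We therefore ask:

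> *How much I/O does the gradient of a deep attention network require, if the algorithm may compute it in any way?*

### 1.1 Our Contributions

The forward pass evaluates $Ln^2$ exponentials. We say that a program has *budget $r$* if it evaluates at most $rLn^2$ exponentials and logarithms. All other operations are free. Saving every activation and recomputing the attention matrices, as FlashAttention does, corresponds to $r=2$. Square-root checkpointing [CXZG16] corresponds to $r=3$.

Let $Q_{\mathcal A}(M)$ be the I/O of a program $\mathcal A$ for the backward pass, and let $Q^*_r(M)$ be its minimum over programs with budget $r$.

**Theorem 1.1 (Main result).** *For every integer $r\ge2$ there is a constant $C$ such that, if $d\ge2$, $n\ge d^4(2L)^C$ and $M=c\,nd$ with $c\ge C$, then*
$$
Q^*_r(M)=\begin{cases}\Theta\big(Lnd/c^{\,r-2}\big)&\text{if } c\le L^{1/(r-1)}/C,\\[2pt] \Theta(nd)&\text{if } c\ge C\,L^{1/(r-1)}.\end{cases}
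$$
*The implied constants depend only on $r$.*

For constant $c$ and any constant budget, the backward pass thus moves $\Theta(L)$ times as much data as the forward pass. This happens although the entire input and output, $O(nd)$ words, fit in the cache.

We deduce Theorem 1.1 from a description of the whole function $M\mapsto Q_{\mathcal A}(M)$. That description also covers memory hierarchies with many levels.

**Theorem 1.2 (All cache sizes at once).** *Under the same assumptions on $n$ and $d$, for every program $\mathcal A$ with budget $r$ there is a nested checkpointing program $\mathcal B$ with budget $r$ such that*
$$Q_{\mathcal B}(CM)\le C\,Q_{\mathcal A}(M)\qquad\text{for all } M\ge nd.$$

| Problem | Cache | I/O | Lower bound applies to | Reference |
|---|---|---|---|---|
| One layer, forward | $d^2\le M\le nd$ | $\Theta(n^2d^2/M)$ | algorithms forming the scores | [DFE+22, SY24] |
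| One layer, backward | $d^2\le M\le nd$ | $\Theta(n^2d^2/M)$ | the standard graph | [DFE+22, LLS+24] |
| $L$ layers, forward | $c\ge C$ | $\Theta(nd)$ | all programs | Lemma A.1 |
| $L$ layers, backward | $C\le c\ll L^{1/(r-1)}$ | $\Theta(Lnd/c^{r-2})$ | all programs with budget $r$ | Theorem 1.1 |
| $L$ layers, backward | $c\gg L^{1/(r-1)}$ | $\Theta(nd)$ | all programs | Theorem 1.1 |

We also prove the following.

- For $r\ge3$, every fixed program loses a factor $\Omega(L^{1/(r-1)})$ at some cache size (Corollary 4.3).
- When $r$ grows, the binomial law of checkpointing governs the I/O of all programs, up to a constant in the exponent (Theorem 4.4).

## 2 Related Work

**I/O complexity of attention.** The model goes back to Hong and Kung [HK81]. Since [SY24, LLS+24], bounds have been obtained for second-order passes [GCL26], for approximate attention [PSZ26], and for cache-oblivious forward and backward passes [BCCG27]. They concern one layer, and their lower bounds specify the quantities to be computed. Saha, Xu, Ye and Yu [SXYY26] bound the size of general circuits with $\exp$ and $\log$ gates that evaluate a multi-layer transformer. Our programs are of this kind. They also differentiate with respect to additive perturbations of the scores. In our proof these perturbations are not available as inputs.

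**Checkpointing.** Gradients cost only a constant factor more arithmetic than function values [BS83]. Griewank [Gri92] introduced binomial checkpointing, and Chen et al. [CXZG16] applied nested checkpointing to neural networks. Optimal schedules are known for one level of storage [GW00], for two [SW09, AHHR16], and for more [HP20]. Our upper bounds are instances of these methods. Optimality in that literature is among schedules of prescribed forward and backward steps. Our contribution is the lower bound against all programs.

**Lower bound techniques.** Pebbling bounds have been transferred to general algorithms relative to oracles [FA17, DNW05]. We use Ax's theorem [Ax71] in place of an oracle. The proof also adapts round elimination for pointer chasing [NW93], the idea of hiding one factor of a product from each player [BNS92], the lower bound on the partition rank of diagonal tensors [Nas20], and the scale-by-scale accounting used for hash chains [CJ02].

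## 3 Preliminary

### 3.1 Key Concept of Attention

**Definition 3.1 (Forward pass).** Given $A_0\in\mathbb R^{n\times d}$ and $X_t,Y_t\in\mathbb R^{d\times d}$ for $t\in[L]$, compute $A_L$, where
$$A_t=A_{t-1}+\mathsf{Softmax}(A_{t-1}X_tA_{t-1}^\top)\,A_{t-1}Y_t .$$
The softmax acts on rows. As in [LLS+24], $X_t$ merges the query and key weights.

**Definition 3.2 (Backward pass).** Given the same inputs and an upstream gradient $G\in\mathbb R^{n\times d}$, compute the gradient of $\langle G,A_L\rangle$ with respect to $A_0$ and the weights.

Any forward evaluation counts as part of the backward computation. Our lower bounds use only the gradient with respect to $A_0$, and they hold when all layers share their weights.

### 3.2 I/O Complexity

**Definition 3.3 (Program).** A program is a finite computation tree over $\mathbb R$. Each gate either branches on the sign of a value or applies one of $+,-,\times,\div,\sqrt{\cdot},\exp,\log$ to inputs, real constants or earlier values. The program may depend arbitrarily on $n,d,L$. It must be defined and exactly correct on every input. It has *budget $r$* if every run contains at most $rLn^2$ gates of type $\exp$ or $\log$. Recomputing a value takes a new gate.

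**Definition 3.4 (I/O complexity).** An *execution* performs the gates of a run in order, with a cache of $M$ words and an unbounded memory. A word holds one real number. Inputs start in memory, the operands and result of each gate must be in the cache, and every output word must be written to memory. $Q_{\mathcal A}(M)$ is the least number of reads and writes in an execution, maximized over inputs.

Thus $Q_{\mathcal A}$ is nonincreasing, and $Q_{\mathcal A}(M)\ge nd$.

## 4 Main Results

In Sections 4.1–4.3, $r\ge2$ is fixed, constants depend on $r$, and $n,d$ are as in Theorem 1.1.

### 4.1 Upper Bound

**Theorem 4.1 (Nested checkpointing; proved in Appendix A).** *Let $1=k_0\le k_1\le\dots\le k_{r-1}$ be integers with product at least $L$. There is a program $\mathcal B$ with budget $r$ and $O(Ln^2d)$ gates such that, for $0\le i\le r-1$,*
$$Q_{\mathcal B}(M)=O\Big(nd+\frac{Lnd}{k_1\cdots k_i}\Big)\qquad\text{whenever } M\ge Ck_i\,nd .$$

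### 4.2 Lower Bound

**Theorem 4.2 (Proved in Appendix E).** *For every program $\mathcal A$ with budget $r$ there are integers $1\le k_1\le\dots\le k_{r-1}$ with product $\Omega(L)$ such that, for $1\le i\le r-1$,*
$$Q_{\mathcal A}(c\,nd)=\Omega\Big(\frac{Lnd}{k_1\cdots k_{i-1}}\Big)\qquad\text{for all integers } 1\le c<k_i .$$

*Proof of Theorem 1.1.* For the first upper bound, take $k_1=\dots=k_{r-2}=\Theta(c)$ and $k_{r-1}=L$. For the second, take all $k_i=\lceil L^{1/(r-1)}\rceil$.

For the lower bound, suppose $c\le L^{1/(r-1)}/C$ with $C$ large. Then Theorem 4.2 gives $k_{r-1}>\lceil c\rceil$. Apply that theorem to the first $i$ with $k_i>\lceil c\rceil$, for which $k_1\cdots k_{i-1}\le\lceil c\rceil^{r-2}$. ∎

*Proof of Theorem 1.2.* Take the integers of Theorem 4.2, and let $i$ of them be at most $\lceil M/nd\rceil$. Then $Q_{\mathcal A}(M)=\Omega(nd+Lnd/(k_1\cdots k_i))$. For $i=r-1$ this is just $Q_{\mathcal A}\ge nd$. Now multiply $k_{r-1}$ by a constant so that the product reaches $L$, and apply Theorem 4.1. ∎

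### 4.3 Cache-Oblivious Backward Passes

For one layer, a single program attains the FlashAttention bound for all $M$ from order $d^2$ up to $nd$ [BCCG27]. For many layers no single program is optimal, even with a constant factor more cache.

**Corollary 4.3.** *Fix $r\ge3$ and $K\ge1$, and let $L$ be large. For every program $\mathcal A$ with budget $r$ there is $M\ge nd$ with $Q_{\mathcal A}(KM)=\Omega(L^{1/(r-1)})\cdot Q^*_r(M)$.*

*Proof.* Put $\lambda=L^{1/(r-1)}$ and take the integers of Theorem 4.2.

If $k_{r-1}>\lceil KC\lambda\rceil$, let $M=C\lambda nd$. Then $Q_{\mathcal A}(KM)=\Omega(Lnd/\lambda^{r-2})=\Omega(\lambda nd)$, while $Q_r^*(M)=O(nd)$.

Otherwise all $k_i=O(\lambda)$, which forces $k_1=\Omega(\lambda)$. Let $M=\delta\lambda nd$ for a small constant $\delta$. Then $Q_{\mathcal A}(KM)=\Omega(Lnd)$, while $Q_r^*(M)=O(Lnd/\lambda^{r-2})$. ∎

### 4.4 Growing Budgets

**Theorem 4.4 (Proved in Appendices A and E).** *There is an absolute constant $C$ such that, for all integers $c\ge1$, $r\ge2$, $d\ge2$ and $n\ge d^4(rL)^{Cr}$,*
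$$Q^*_r(c\,nd)\ge\frac{Lnd}{\binom{c+r}{c}^{C}},\qquad Q^*_r\big((c+C)nd\big)\le C\Big(nd+\frac{Lnd}{\binom{c+r-2}{c}}\Big).$$

In particular, to match the $O(nd)$ I/O of the forward pass, $c+r$ of order $\log L$ is necessary and sufficient.

## 5 Technical Overview

**Hidden biases.** The input has only $O(nd)$ degrees of freedom, too few to probe $Ln^2$ attention weights. We show that a correct program remains correct for a network with independent small biases added to its scores, provided we shift its own $\exp$ and $\log$ gates accordingly. Each gate then observes one linear form in the biases. A time interval *covers* a layer if the forms observed in it span most of that layer's biases.

**Layers are covered in reverse order.** Roughly, we show that a program cannot learn the gradient below a layer without learning the gradient above it and then covering it. The difficulty is that observed forms may mix many biases, so that every perturbation is seen by many parts of the run. We therefore differentiate in several directions at once, each hidden from a different part. The gradient acquires a diagonal tensor with order $n^2$ nonzero entries, which the few values passed between the parts cannot explain.

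**Layers cannot be skipped.** An interval that covers a layer but not one below it must import a constant fraction of an activation. Disjoint gaps need independent imports. So an interval with little I/O has only $O(c)$ gaps, and these act as its checkpoints.

**Counting.** By these two facts, at every scale where the program does little I/O, most layers are covered once more. The budget limits the number of such scales.

## 6 Conclusion

We determined the I/O complexity of the backward pass through a deep attention stack, for every fixed budget and for caches that hold a few activations or more. The lower bounds make no assumption on the computation graph.

Three limitations remain. The results are for exact real arithmetic, and the layers of our hard instance can be inverted approximately by iteration. The sequence length must exceed a power of $L$ with exponent $O(r^3)$, or $O(r)$ in Theorem 4.4. Finally, for $M<nd$ we obtain only $\Omega(Lnd)$, so we do not remove the assumptions from the one-layer bounds.

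# Appendix

**Roadmap.** Appendix A proves the upper bounds. Appendix B introduces the hard instance and the biases. Appendices C and D prove the two pebbling rules, and Appendix E combines them.

## A Upper Bounds

**Lemma A.1.** *For $n\ge d$, a forward or backward step through one layer can be done with $n^2$ exponentials and $O(n^2d)$ gates inside a cache of size $O(nd)$.*

*Proof.* Let $A,X,Y$ be the inputs of the layer, $P$ its softmax matrix, and $G$ the gradient at its output. Put
$$V=P\circ(GY^\top A^\top),\qquad \Pi=V-\mathrm{diag}(V\mathbf 1)P.$$
The gradients with respect to $A,X,Y$ are
$$G+P^\top GY^\top+\Pi AX^\top+\Pi^\top AX,\qquad A^\top\Pi A,\qquad A^\top P^\top G .$$
Generate $P$ and $\Pi$ one row at a time, and accumulate $PA$, $P^\top G$, $\Pi A$ and $\Pi^\top A$. ∎

In the schedules below, the weights and their gradients cause $O(rLd^2)=O(nd)$ transfers.

*Proof of Theorem 4.1.* Define $\mathrm{Rev}_i$ on a segment of at most $k_1\cdots k_i$ layers, given its input activation and the gradient at its output.

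- $\mathrm{Rev}_0$ is one backward step.
- For $i\ge1$, run forward through the segment, saving the input of each subsegment of $k_1\cdots k_{i-1}$ layers. Then call $\mathrm{Rev}_{i-1}$ on the subsegments from last to first.

The program $\mathrm{Rev}_{r-1}$ evaluates each layer $r-1$ times forward and once backward. If $M\ge Ck_ind$, each call to $\mathrm{Rev}_i$ runs in the cache. Higher levels save at most $r\lceil L/(k_1\cdots k_i)\rceil$ activations, and each of these is written once and read once. ∎

*Proof of the upper bound in Theorem 4.4.* Griewank's schedule [Gri92] reverses $\binom{c+j}{c}$ layers with $c$ saved activations and at most $j$ forward steps per layer. Cut the network into segments of this length with $j=r-2$. One forward sweep writes their inputs to memory. Each segment is then reversed in the cache. ∎

## B Preliminaries for the Lower Bounds

Fix a program $\mathcal A$ with budget $r$. Fix $0<\varepsilon\le1/20$ with $1/\varepsilon$ an integer, and assume
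$$n\ge d^4(rL/\varepsilon)^{C_0r/\varepsilon^2}\tag{1}$$
for a large absolute constant $C_0$. We will take $\varepsilon=1/(100r)$ for Theorem 4.2 and $\varepsilon=1/20$ for Theorem 4.4. In both cases (1) follows from the hypothesis of the theorem.

### B.1 The Hard Instance

Let $h=\lfloor d/2\rfloor$, so $d\le3h$. Fix $q_1,\dots,q_n\in\mathbb R^h$ of norm at most $1/2$, with entries algebraically independent over $\mathbb Q$. Any $h$ of these vectors are linearly independent, and any $h+1$ are affinely independent.

Take $X_t=Y_t=\left(\begin{smallmatrix}0&I_h\\0&0\end{smallmatrix}\right)$. Let row $i$ of $A_0$ be $(q_i,x_{0,i})$, and let row $i$ of $G$ be $(0,y_{L,i})$. Pad with zeros if $d$ is odd. Then row $i$ of $A_t$ has the form $(q_i,x_{t,i})$, and the *scores* are $s_{tij}=q_i\cdot x_{t-1,j}$.

We write the network with biases $\theta_{tij}$, which are zero in the actual problem:
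$$E_{tij}=e^{s_{tij}+\theta_{tij}},\quad l_{ti}=\sum_jE_{tij},\quad m_{ti}=\sum_jE_{tij}q_j,\quad x_{t,i}=x_{t-1,i}+m_{ti}/l_{ti}.\tag{2}$$
Put $P_{tij}=E_{tij}/l_{ti}$ and $o_{ti}=m_{ti}/l_{ti}=\sum_jP_{tij}q_j$. Differentiating (2) gives
$$\dot x_t=J_t\dot x_{t-1}+z_t,\qquad z_{t,i}=\sum_jP_{tij}(q_j-o_{ti})\,\dot\theta_{tij},\tag{3}$$
where $(J_tu)_i=u_i+\sum_jP_{tij}(q_j-o_{ti})(q_i\cdot u_j)$. In the norm $\max_i\|u_i\|$ we have $\|J_t-I\|\le1/2$, so $J_t$ is invertible.

The output of $\mathcal A$ includes $y_0$, where $y_{t-1}=J_t^\top y_t$. Explicitly,
$$y_{t-1,j}=y_{t,j}+\sum_i\frac{E_{tij}}{l_{ti}}\,\big(y_{t,i}\cdot(q_j-o_{ti})\big)\,q_i.\tag{4}$$

The variable inputs are $(x_0,y_L)$. Going down the tree of $\mathcal A$, shrink a ball of inputs so that each tested value and each radicand is identically zero or has constant sign. Replace identically zero roots by the constant $0$. On the final ball, $\mathcal A$ follows one straight-line program, which we call *the run*. It is *regular*: divisors are nonzero, and the arguments of $\sqrt{\cdot}$ and $\log$ are positive.

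### B.2 Hidden Biases

We use the following case of [Ax71, Theorem 3].

**Theorem B.1 (Ax).** *Let $a_1,\dots,a_p$ be real analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb R(a_1,\dots,a_p,e^{a_1},\dots,e^{a_p})$ over $\mathbb R$ is at least $p$ plus the generic rank of the Jacobian of $(a_1,\dots,a_p)$.*

Consider any straight-line program that is regular on a ball. The *exponent* of an $\exp$ gate is its argument, and the exponent of a $\log$ gate is its result. Both are viewed as functions of the input. Let $\Gamma$ be the $\mathbb Q$-span of the exponents modulo constants, and let $\Theta=\mathrm{Hom}_{\mathbb Q}(\Gamma,\mathbb R)$.

For $\theta\in\Theta$, the *biased program* replaces a gate with exponent $a$ by $u\mapsto\exp(u+\theta(a))$ or by $u\mapsto\log u-\theta(a)$, according to its type. After shrinking the ball, all its values are analytic in the input and in small $\theta$.

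**Lemma B.2.** *Every real polynomial relation that holds identically among the values of the program also holds among the values of the biased program.*

*Proof.* Let there be $N$ inputs $\zeta_1,\dots,\zeta_N$, and let $K$ be the field generated over $\mathbb R$ by all values. Choose a basis $a_1,\dots,a_p$ of $\Gamma$ greedily from the exponents, in time order. Call the corresponding gates *basic*. The result of every other gate is algebraic over the earlier values.

Since $\Gamma$ is countable, there are reals $\lambda_k$ such that the $a_i$ and the $\lambda_k\zeta_k$ together are $\mathbb Q$-independent modulo constants. Theorem B.1 gives transcendence degree at least $p+2N$ for these functions and their exponentials. Discarding the $e^{\lambda_k\zeta_k}$ shows that $K$ has transcendence degree at least $p+N$. Hence the result of each basic gate is transcendental over all earlier values.

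Fix $\theta$. We can therefore construct, gate by gate, an $\mathbb R$-derivation $\delta$ of $K$ that kills the inputs and satisfies
$$\delta(e^a)/e^a-\delta a=\theta(a)$$
at each basic gate. The same identity then holds at every $\exp$ and $\log$ gate, since both sides respect rational linear relations modulo constants.

Let $v$ be the tuple of all values. These identities and the usual differentiation rules give $\delta v=V(v)$ for a rational vector field $V$ whose denominators do not vanish at $v$. The values $v(s)$ of the program with bias $s\theta$ obey the same rules, so $dv/ds=V(v(s))$.

Now suppose $f(v)=0$ identically, for a polynomial $f$. The $k$-th derivative of $f(v(s))$ at $s=0$ is $(V^kf)(v)=\delta^k(f(v))=0$. By analyticity, $f(v(s))=0$. ∎

**Lemma B.3.** *The $Ln^2$ unbiased scores are linearly independent over $\mathbb Q$ modulo constants.*

*Proof.* Take a nontrivial relation whose highest layer $t$ is minimal, with coefficients $a_{ij}$ in that layer. If $t=1$, vary $x_0$.

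If $t>1$, the scores of the lower layers are independent. By Lemma B.2, the relation survives arbitrary small biases in those layers. Vary only the biases of layer $t-1$. The lower scores stay fixed, and by (3), $x_{t-1}$ moves in any direction.

In both cases $\sum_ia_{ij}q_i=0$ for every $j$. This forces all $a_{ij}=0$, a contradiction. ∎

### B.3 Notation

Append to the run a direct evaluation of (2) and (4) with zero biases, and define $\Gamma$ and $\Theta$ for this combined program. By Lemma B.2, *the biased run outputs the vector $y_0$ of the network with biases $\theta_{tij}=\theta(s_{tij})$.*

From now on $x_0$ is fixed. Every value is an analytic function of $\zeta=(\theta,y_L)$ on a small ball. *Generic* means on an open dense subset.

**Fact B.4.** *A polynomial in $(P_1,\dots,P_L)$ that is nonzero at some tuple of row-stochastic matrices is nonzero at generic $\zeta$.*

Indeed, the $\theta_{tij}$ are independent by Lemma B.3, and the map $(\theta_{tij})\mapsto(\log E_{tij})$ is a triangular diffeomorphism. So $\zeta\mapsto(P_t)_t$ is an open map into the positive row-stochastic tuples.

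Let $\Sigma_t\subseteq\Gamma$ be the span of the scores of layer $t$. A subspace $F\subseteq\Gamma$ **$\delta$-covers** layer $t$ if
$$\dim(F\cap\Sigma_t)\ge(1-\delta)n^2.$$
We view elements of $\Gamma$ as linear forms on $\Theta$, and write $F^\perp\subseteq\Theta$ for the annihilator of $F$.

For a time interval $I$ of the run, let $\Gamma_I$ be the span of its exponents. The *imports* of $I$ are the results of earlier gates that are used in $I$. We need two facts about them.

- Every value computed in $I$ is a fixed analytic function of the imports, of $y_L$, and of $\theta|_{\Gamma_I}$.
- If an execution with cache size $M$ makes $R$ reads during $I$, then $I$ has at most $M+R$ imports.

## C Layers Are Covered in Reverse Order

**Lemma C.1.** *Suppose $Q_{\mathcal A}(Lnd)\le Lnd$ and $L\ge9$. There are even layers $t_1>\dots>t_N$, with $N\ge(\frac12-\varepsilon)L-1$, and a partition of the run into consecutive intervals $I_1,\dots,I_N$, such that each $\Gamma_{I_v}$ $\varepsilon$-covers layer $t_v$.*

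We first recall a standard bound for diagonal tensors (compare [Nas20]).

**Lemma C.2.** *Let $D\ge2$. If $f=\sum_ec_e\prod_{\nu=1}^D\eta_{\nu,e}$ is a sum of $\rho$ products of two homogeneous polynomials of positive degree, then at most $\rho$ of the $c_e$ are nonzero.*

*Proof.* Over $\mathbb C$, the common zero set of the $2\rho$ factors contains $0$, so it has codimension at most $2\rho$. The gradient of $f$ vanishes on it. But $\nabla f=0$ forces two of the variables $\eta_{\nu,e}$ to vanish for each $e$ with $c_e\ne0$. ∎

### C.1 Blocks and Exposure

Let $B=2^\lambda$ be the least power of two with $B\ge64r^2L(\lambda+1)/\varepsilon^3$. Then $\lambda=O(\log(rL/\varepsilon))$. Put
$$p=4r(\lambda+1)/\varepsilon^2,\qquad \gamma=\varepsilon4^{-p}/64,\qquad\sigma=(B+4)Ld .$$

Cut the run into $B$ consecutive *blocks*, each with at most $2rLn^2/B\le\varepsilon n^2/(8p)$ gates of type $\exp$ or $\log$. Add an empty block $B+1$ whose imports are the entries of $y_0$. Write $\Gamma_b$ for the span of the exponents of block $b$, and $\Gamma_{(\tau',\tau]}$ for that of blocks $\tau'+1,\dots,\tau$.

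We use three kinds of lists of functions of $\zeta$:

- $w_b$ consists of the imports of block $b$ and the entries of $y_L$;
- $H$ consists of the entries of $x_v,l_v,m_v$ for all $v\in[L]$;
- the *interface* consists of all $w_b$, $H$, and $y_0,\dots,y_L$.

Blocks $1,\dots,B$ have at most $(B+1)Lnd$ imports in total. So the interface has at most $\sigma n$ distinct entries.

Order the entries $e\in[n]^2$ of a layer $t$. Let $\mathrm{Lead}_t(F)$ be the set of entries that occur as the last nonzero coordinate of an element of $F\cap\Sigma_t$. This set has size $\dim(F\cap\Sigma_t)$ and grows with $F$. The scores of layer $t$ outside it are independent modulo $F$.

Place a complete binary tree over blocks $1,\dots,B$, so that each node is a time interval. For an entry $e$ of layer $t$, let $T_e$ be the set of nodes $I$ with $e\in\mathrm{Lead}_t(\Gamma_I)$. It is closed under taking parents.

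The sum of $|T_e|$ over all entries of all layers is at most $(\lambda+1)rLn^2$. Call a layer *light* if its entries contribute at most $r(\lambda+1)n^2/\varepsilon$. All but at most $\varepsilon L$ layers are light. In a light layer, at most $\varepsilon n^2/4$ entries have $|T_e|>p$.

**Definition C.3.** Layer $s\ge0$ is *exposed at time* $\tau\in\{0,\dots,B+1\}$ if there are a set $R\subseteq[n]$ with $|R|\ge\gamma n$ and a subspace $\Lambda\subseteq\Gamma$ with $\dim\Lambda\le\varepsilon n^2/4$ such that, generically,
$$\operatorname{rank}\mathrm d(\Psi,y_{s,R})-\operatorname{rank}\mathrm d\Psi\le\gamma n/8,\qquad\Psi=(w_1,\dots,w_\tau,H,\theta|_\Lambda).$$

Layer $0$ is exposed at time $B+1$. No layer is exposed at time $0$: there $\Psi$ does not involve $y_L$, while $y_s$ is an invertible linear function of $y_L$.

### C.2 One Round

**Lemma C.4.** *Let layer $s$ be exposed at time $\tau$, let $t\ge s+2$ be light, and let $\tau'\le\tau$. If $\Gamma_{(\tau',\tau]}$ does not $\frac34\varepsilon$-cover layer $t$, then layer $t$ is exposed at time $\tau'$.*

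*Proof.* Let $R,\Lambda,\Psi$ witness the exposure of layer $s$, and put $\Lambda^+=\Lambda+\Gamma_{(\tau',\tau]}$.

**Step 1: entries that few blocks see.** At least $\varepsilon n^2/4$ entries of layer $t$ lie outside $\mathrm{Lead}_t(\Lambda^+)$ and have $|T_e|\le p$. A binary tree has at most $4^p$ parent-closed sets of size at most $p$. So some set $\alpha$ of $\lceil8\gamma n^2\rceil$ such entries shares one set $T_e=T$.

Call the blocks that belong to $T$ *seeing*. Every other block lies under a maximal node outside $T$, and there are at most $p+1$ such nodes. Let $\Lambda_1,\dots,\Lambda_D$, with $2\le D\le p+3$, be the following subspaces:

- $\Gamma_I$ for each maximal node $I\notin T$;
- $\Lambda^+$;
- the span of all scores of the network outside $\alpha$.

The scores in $\alpha$ are independent modulo each $\Lambda_\nu$. Hence there are linear maps $\iota_\nu:\mathbb R^\alpha\to\Lambda_\nu^\perp$ with $(\iota_\nu\eta)(s_{te})=\eta_e$ for $e\in\alpha$. Fix them.

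**Step 2: a chain rule.** Fix a generic $\zeta$, and take vectors of variables $\eta_1,\dots,\eta_D$ indexed by $\alpha$. Work in the polynomial ring modulo all products $\eta_{\nu,e}\eta_{\nu,e'}$. An analytic function $f$ has an expansion
$$f\Big(\theta+\sum_\nu\iota_\nu\eta_\nu,\;y_L\Big)=\sum_{S\subseteq[D]}f_S,$$
where $f_S$ is multilinear in $(\eta_\nu)_{\nu\in S}$. Write $[f]=f_{[D]}$.

Let $\mathcal I_\zeta$ be the ideal generated by the $f_S$ with $f$ in the interface and $\emptyset\ne S\ne[D]$. It is multigraded and has at most $2^D\sigma n$ generators.

Suppose $f=\phi(w,\theta)$, where $w$ is a list of interface functions. Define the *direct term* of this expression to be $[\phi(w(\zeta),\cdot)]$, in which $w$ is frozen. Modulo $\mathcal I_\zeta$, the expansion of $w$ is $w(\zeta)+[w]$. Every variable annihilates $[w]$. Taylor's formula therefore gives
$$[f]\equiv\partial_w\phi\cdot[w]+(\text{direct term})\pmod{\mathcal I_\zeta}.\tag{5}$$

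If $\phi$ depends on its argument $\theta$ only through some $\theta|_{\Lambda_\nu}$, the direct term is zero, because $\eta_\nu$ does not occur. This applies to all blocks that are not seeing, to all blocks in $(\tau',\tau]$, and to every $E_{vij}$ outside $\alpha$. For $e\in\alpha$, the direct term of $E_{te}$ is $E_{te}\pi_e$, where $\pi_e=\prod_\nu\eta_{\nu,e}$.

Let $\mathcal T_\zeta$ be the span of the direct terms of the entries of $l_t$ and $m_t$, and of the interface values computed in seeing blocks $b\le\tau'$. Its dimension is at most $\sigma n$. Induction with (5), along the run and along (2) and (4), gives
$$[f]\in\mathcal T_\zeta+\mathcal I_\zeta\quad\text{for every entry } f \text{ of } w_1,\dots,w_\tau,\ H,\ y_t,\dots,y_L.\tag{6}$$

**Step 3: two computations of $[y_s]$.** Put $f_{ij}=y_{t,i}\cdot(q_j-o_{ti})$. For $u\in(\mathbb R^h)^n$ define the diagonal form
$$\Delta_\zeta(u)=\sum_{(i,j)\in\alpha}P_{tij}\,f_{ij}\,(q_i\cdot u_j)\,\pi_{ij}.$$
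Work modulo $\mathcal T_\zeta+\mathcal I_\zeta$. By (4), (5) and (6), we have $u\cdot[y_{t-1}]\equiv\Delta_\zeta(u)$, and $[y_{v-1}]\equiv J_v^\top[y_v]$ for $v<t$. Hence
$$u'\cdot[y_s]\equiv\Delta_\zeta(\Phi u'),\qquad\Phi=J_{t-1}\cdots J_{s+1}.$$

On the other hand, exposure and the constant rank theorem give $y_{s,R}=\phi(\Psi,z)$ near $\zeta$. Here $z$ is a list of at most $\gamma n/8$ entries of $y_{s,R}$. The direct term vanishes because $\Lambda\subseteq\Lambda^+$. So (5) and (6) give $[y_{s,R}]\equiv\partial_z\phi\cdot[z]$. Consequently $\Delta_\zeta(\Phi u')\equiv0$ for all $u'$ in a subspace of codimension at most $\gamma n/8$ in $(\mathbb R^h)^R$.

Next we show that $\Phi$ mixes tokens. Let $\mathcal C\subseteq[n]$ have size at least $\gamma n$. Choose disjoint sets $\mathcal C_0\subseteq\mathcal C$ and $R_0\subseteq R$ of size $\lfloor\gamma n/2\rfloor$, and a bijection $i\mapsto i^*$ from $\mathcal C_0$ to $R_0$. For $i\in\mathcal C_0$, let row $i$ of $P_{t-1}$ be uniform on $\{i,i^*\}$. Let all other rows of all $P_v$ be those of the identity.

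The $\mathcal C_0\times R_0$ part of $\Phi$ then consists of the nonzero blocks $\frac14(q_{i^*}-q_i)q_i^\top$ in positions $(i,i^*)$. By Fact B.4, the $\mathcal C\times R$ part of $\Phi$ generically has rank at least $\lfloor\gamma n/2\rfloor$. We have shown:

> $(*)$ For generic $\zeta$ and any $\mathcal C$ with $|\mathcal C|\ge\gamma n$, there is a subspace $U_\zeta\subseteq(\mathbb R^h)^n$ of dimension at least $\gamma n/4$ that projects injectively to $(\mathbb R^h)^{\mathcal C}$ and satisfies $\Delta_\zeta(U_\zeta)\subseteq\mathcal T_\zeta+\mathcal I_\zeta$.

**Step 4: moving $y_t$ while $\mathcal T$ stays fixed.** Let $\Lambda'$ be spanned by the scores in $\alpha$ and the spaces $\Gamma_b$ of the seeing blocks. Then $\dim\Lambda'\le\varepsilon n^2/4$. Let $R'$ be the set of rows with at least $4\gamma n$ entries in $\alpha$. Then $|R'|\ge4\gamma n$.

We claim that $R'$ and $\Lambda'$ witness the exposure of layer $t$ at time $\tau'$. Suppose not. Let $Z$ be a small connected piece of the fiber of $(w_1,\dots,w_{\tau'},H,\theta|_{\Lambda'})$ through a generic point, chosen to consist of generic points. On $Z$, the space $\mathcal T_\zeta=\mathcal T$, the vectors $o_{ti}$, and the numbers $P_{te}$ for $e\in\alpha$ are all constant. By assumption, $y_{t,R'}$ has rank greater than $\gamma n/8$ on $Z$.

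Go through $R'$ in order, and keep the rows that increase this rank. They form a set $R''$ of size at least $\gamma n/(8h)$. For each $i\in R''$ there is a tangent vector to $Z$ along which $\dot y_{t,i}\ne0$ and $\dot y_{t,i'}=0$ for all earlier $i'\in R''$.

At most $h$ indices $j$ satisfy $\dot y_{t,i}\cdot(q_j-o_{ti})=0$. Delete these entries from row $i$ of $\alpha$, and delete all rows outside $R''$. The remaining set $\alpha'$ has at least $2\gamma n|R''|$ entries. So there is a set $\mathcal C$ of at least $\gamma n$ columns, each containing at least $\gamma|R''|\ge\gamma^2n/(8h)$ entries of $\alpha'$. By triangularity, for each fixed $j$ the functions $f_{ij}$ with $(i,j)\in\alpha'$ have independent differentials on $Z$.

Put $k=\lceil8\sigma/\gamma\rceil$. Choose $\zeta^1,\dots,\zeta^k\in Z$ such that, in each column $j\in\mathcal C$, any $kh$ of the vectors
$$\big(f_{ij}(\zeta^1)q_i,\dots,f_{ij}(\zeta^k)q_i\big)\in\mathbb R^{kh},\qquad(i,j)\in\alpha',\tag{7}$$
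are independent. A generic choice works. Indeed, the values $f_{ij}(\zeta^a)$ in one column range over an open set. Each determinant is a nonzero polynomial in these values, as one sees by assigning each unit vector of $\mathbb R^k$ to $h$ rows.

**Step 5: the contradiction.** Let $\mathcal I=\sum_a\mathcal I_{\zeta^a}$. Consider the tuples $(u^1,\dots,u^k)\in\bigoplus_aU_{\zeta^a}$ for which
$$\Delta:=\sum_a\Delta_{\zeta^a}(u^a)\in\mathcal I.$$
By $(*)$, they form a space of dimension at least $k\gamma n/4-\dim\mathcal T\ge k\gamma n/8$. This space injects into $(\mathbb R^{kh})^{\mathcal C}$. So a generic member has $(u^1_j,\dots,u^k_j)\ne0$ for at least $\gamma n/(8h)$ columns $j\in\mathcal C$.

The coefficient of $\pi_{ij}$ in $\Delta$ is $P_{tij}>0$ times the inner product of $(u^1_j,\dots,u^k_j)$ with the vector (7). In each of these columns it therefore vanishes for fewer than $kh\le\gamma^2n/(16h)$ entries of $\alpha'$. So $\Delta$ has at least $\gamma^3n^2/(128h^2)$ nonzero coefficients.

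Since $\Delta\in\mathcal I$ is multilinear in all $D$ groups of variables, it is a sum of at most $k2^D\sigma n$ products $f_S\,g_{[D]\setminus S}$ with $\emptyset\ne S\ne[D]$. This is an identity of ordinary polynomials. Lemma C.2 now gives
$$n\le128h^2k\,2^D\sigma/\gamma^3\le d^4(rL/\varepsilon)^{O(r/\varepsilon^2)},$$
which contradicts (1). ∎

*Proof of Lemma C.1.* Let $t_N<\dots<t_1$ be the light even layers. Start with $s=0$ and $\tau=B+1$, and process these layers in increasing order.

For $t=t_v$, let $\tau'\ge0$ be least such that $\Gamma_{(\tau',\tau]}$ does not $\frac34\varepsilon$-cover layer $t$. By Lemma C.4, layer $t$ is exposed at time $\tau'$, so $\tau'\ge1$. By minimality, adding block $\tau'$ produces a $\frac34\varepsilon$-cover. That block contributes dimension at most $\varepsilon n^2/8$. Hence $I_v=(\tau',\tau]$ already $\varepsilon$-covers layer $t$.

Continue with $(s,\tau)=(t,\tau')$. At the end, extend $I_1$ to the start of the run. ∎

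## D Layers Cannot Be Skipped

Let $I$ be a time interval. For layers $t'<t$, call the window $[t',t)$ *skipped in $I$* if, for some prefix $I'$ of $I$, the space $\Gamma_{I'}$ $\varepsilon$-covers layer $t$ but does not $5\varepsilon$-cover layer $t'$.

**Lemma D.1.** *If $I$ has $W$ imports, then any family of disjoint windows skipped in $I$ has at most $W/(\varepsilon nh)$ members.*

We need two facts from linear algebra. A *row* $(t,i)$ consists of the scores $s_{ti1},\dots,s_{tin}$. For a subspace $F\subseteq\Gamma$, let $\mathcal K_t(F)\subseteq(\mathbb R^h)^n$ be the real span of the vectors $(\sum_ia_{ij}q_i)_j$ with $\sum a_{ij}s_{tij}\in F$. These are the linear functionals of $x_{t-1}$ that $F$ provides.

**Lemma D.2.** *Suppose the span of some $f>h$ rows of layer $t$ has dimension at most $\delta$ modulo $F$. Then $\dim\mathcal K_t(F)\ge h\big(n-\delta/(f-h)\big)$.*

*Proof.* View the intersection of $F$ with this span as a space of rational $f\times n$ matrices. Let $V_j\subseteq\mathbb Q^f$ consist of the $j$-th columns of those matrices that vanish after column $j$. Then $\sum_j(f-\dim V_j)\le\delta$. So all but at most $\delta/(f-h)$ columns have $\dim V_j\ge h$.

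For such a column, the vectors $\sum_ia_iq_i$ with $a\in V_j$ span $\mathbb R^h$, by algebraic independence of the entries of the $q_i$. These contributions add up by triangularity. ∎

**Lemma D.3.** *For every $F\subseteq\Gamma$, the rows can be labelled open or closed so that:*

1. *the span of the closed rows has dimension at most $(h+1)Ln$ modulo $F$;*
2. *at generic $\zeta$, every family $(z_{t,i})$ supported on the open rows arises in (3) from some $\dot\theta\in F^\perp$.*

*Proof.* Let the closed rows form a maximal set $Y$ whose span has dimension at most $(h+1)|Y|$ modulo $F$. This gives the first claim.

Let $F'$ be the sum of $F$ and this span. By maximality, any $k$ open rows span at least $(h+1)k$ dimensions modulo $F'$. Rado's theorem [Rad42] says that a finite family of sets of vectors has independent representatives if every $k$ of the sets span at least $k$ dimensions. Apply it with each open row repeated $h+1$ times. We obtain $h+1$ scores in each open row, jointly independent modulo $F'$.

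For $\dot\theta\in F'^\perp$, the vector $z$ vanishes on the closed rows. Surjectivity onto the open rows is the nonvanishing of some minor, which is a polynomial in the $P_t$. Let each open row of $P_t$ be uniform on its $h+1$ chosen entries. The biases of these entries can be prescribed freely, and the corresponding vectors $q_j-o_{ti}$ span $\mathbb R^h$. So the map is surjective at this tuple, and Fact B.4 applies. ∎

*Proof of Lemma D.1.* Fix a generic $\zeta$, and take differentials with respect to $\theta$.

Consider one skipped window $[t',t)$. By Lemma D.2 with $f=n$, any $\varepsilon$-cover of layer $t$ has $\dim\mathcal K_t\ge(1-2\varepsilon)nh$. Let $F=\Gamma_{I'}$ for the shortest prefix $I'$ that reaches this bound. Then $F$ does not $5\varepsilon$-cover layer $t'$. Each gate raises $\dim\mathcal K_t$ by at most one, so $\dim\mathcal K_t(F)<(1-\varepsilon)nh$.

Label the rows by Lemma D.3. Layer $t$ has at most $\varepsilon n$ closed rows. Otherwise Lemma D.2 with $\delta=(h+1)Ln$, together with (1), would give $\dim\mathcal K_t(F)\ge(1-\varepsilon)nh$.

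If layer $t'$ has $f'$ closed rows, then $f'n-(h+1)Ln<(1-5\varepsilon)n^2$. So layer $t'$ has at least $4\varepsilon n$ open rows.

Choose $z_{t'}$ freely on these open rows, and put $z_v=0$ for $v\ne t',t$. Since the $J_v$ are invertible, $\dot x_{t-1}$ ranges over a space of dimension at least $4\varepsilon nh$. Require $J_t\dot x_{t-1}$ to vanish on the closed rows of layer $t$, and cancel it on the open rows using $z_t$. We obtain a space $\Xi\subseteq F^\perp$ of perturbations with two properties:

- $\dot x_v=0$ for all $v\notin[t',t)$;
- $\dot x_{t-1}$ ranges over a space of dimension at least $3\varepsilon nh$.

Since $\mathcal K_t(F)$ has codimension at most $2\varepsilon nh$, the pairing $(\kappa,\dot\theta)\mapsto\kappa\cdot\dot x_{t-1}$ on $\mathcal K_t(F)\times\Xi$ has rank at least $\varepsilon nh$.

Let $U$ be the span of the differentials of the imports of $I$, so $\dim U\le W$. A combination of scores that lies in $F$ equals a combination of exponents of $I'$ plus a constant. By Lemma B.2, this relation persists in the biased run. Hence, for each $\kappa\in\mathcal K_t(F)$, some $u_\kappa\in U$ agrees with $\kappa\cdot\mathrm dx_{t-1}$ on $F^\perp$. Choose $u_\kappa$ linearly in $\kappa$.

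Now order the disjoint windows by the length of their prefixes, so that their spaces $F$ increase. Pair the forms $u_\kappa$ of each window with the perturbations $\Xi$ of each window. A perturbation of a later window lies in $F^\perp$ for every earlier window, and it does not move that window's $x_{t-1}$. So the pairing matrix is block triangular. Each diagonal block has rank at least $\varepsilon nh$, while the whole matrix has rank at most $W$. ∎

## E Proof of the Lower Bounds

### E.1 Counting Repeated Evaluations

Take the layers $t_v$ and intervals $I_v$ of Lemma C.1. Identify a range of indices $(a,b]$ with the time interval $I_{a+1}\cup\dots\cup I_b$, and let $F(a,b)$ be the span of its exponents.

A subspace *holds* the index $v$ if it $5\varepsilon$-covers both layers $t_v$ and $t_v-1$. For $a<b<b'$, the range $(b,b']$ is *missed from $a$* if $F(a,b)$ fails to hold one of its indices.

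**Lemma E.1.** *Suppose an execution with cache size $c\,nd$ makes at most $c\,nd$ reads during $(a,a^*]$. Then:*

1. *$F(a,a^*)$ holds all but at most $6c/\varepsilon$ indices of $(a,a^*]$;*
2. *any family of disjoint ranges $(b,b']$ with $a<b\le a^*$ that are missed from $a$ has at most $12c/\varepsilon$ members.*

*Proof.* The interval has at most $2c\,nd\le6c\,nh$ imports. By Lemma D.1, it has at most $6c/\varepsilon$ disjoint skipped windows.

An index $v\in(a,a^*]$ that is not held gives the skipped window $[t_v-1,t_v)$. This proves the first claim.

A missed range $(b,b']$ gives a skipped window inside $[t_{b'}-1,t_b)$. If we sort the ranges and keep every other one, these windows are disjoint. This proves the second claim. ∎

Consider a tree of ranges in which the children $(a_0,a_1],\dots,(a_{k-1},a_k]$ of each node partition it. The *overlap* of the node is
$$\sum_{u=1}^{k-1}\dim\big(F(a_0,a_u)\cap F(a_u,a_{u+1})\big)=\sum_{u=0}^{k-1}\dim F(a_u,a_{u+1})-\dim F(a_0,a_k).$$
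These quantities telescope over the tree, so
$$\#\{\exp\text{ and }\log\text{ gates in the root}\}\ \ge\ \dim F(\text{root})+\sum_{\text{nodes}}\text{overlap}.\tag{8}$$
Each layer that two subspaces both $5\varepsilon$-cover contributes at least $(1-10\varepsilon)n^2$ to the dimension of their intersection. We call this amount one *unit*.

### E.2 Fixed Budget

*Proof of Theorem 4.2.* Put $\varepsilon=1/(100r)$, $\kappa=12/\varepsilon^2$ and $\rho_0=1$. For $i=1,\dots,r-1$, let $k_i$ be the least positive integer at most $L$ with
$$Q_{\mathcal A}(k_i\,nd)\le\frac{\varepsilon Lnd}{\kappa\rho_{i-1}},\tag{9}$$
and let $k_i=L$ if there is none. Set $\rho_i=\kappa k_i\rho_{i-1}$.

The $k_i$ are nondecreasing, and the claimed I/O bounds hold by minimality. It remains to show that $\rho_{r-1}>\varepsilon L$.

Suppose $\rho_{r-1}\le\varepsilon L$. Then every $k_i<L$, so (9) holds for all $i$ and Lemma C.1 applies. Let $N'$ be the largest multiple of $\rho_{r-1}$ below $N$. Since $\varepsilon L\ge2$, we have $(\frac12-3\varepsilon)L\le N'\le L/2$.

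Build a forest on the indices $(1,1+N']$ whose level-$i$ nodes have length $\rho_i$, for $0\le i\le r-1$. For $i\ge1$, a level-$i$ node has $\kappa k_i$ children. Call it *quiet* if a fixed optimal execution with cache size $k_ind$ makes at most $k_ind$ reads during it. By (9), the level-$i$ nodes that are not quiet contain at most $\varepsilon L$ indices in total.

Lemma E.1 has two consequences.

- In a quiet node, at most an $\varepsilon$ fraction of the children are missed from the start of the node. Discard these and the first child. Then, at each level $i\ge1$, at least $(\frac12-5\varepsilon)L$ indices $v$ are held by the span of the siblings that precede the child containing $v$.
- All but at most $2\varepsilon L$ indices are held by their own level-1 node, and hence by all its ancestors.

Every node containing $v$ also covers layer $t_v$. We now count units in (8).

- The overlaps at level $1$ give at least $(\frac12-5\varepsilon)L$ units, from the layers $t_v$.
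- The overlaps at each of the $r-2$ higher levels give at least $(1-12\varepsilon)L$ units, from the layers $t_v$ and $t_v-1$.
- The roots give at least $2N'-2\varepsilon L\ge(1-8\varepsilon)L$ units.

The interval $I_1$ lies outside the forest and has no imports. By Lemma D.1, it $5\varepsilon$-covers every layer up to $t_1\ge2N$. This gives at least $(1-6\varepsilon)L$ further units.

The number of $\exp$ and $\log$ gates is therefore at least
$$(1-10\varepsilon)(1-12\varepsilon)\big(r+\tfrac12\big)Ln^2>rLn^2,$$
which exceeds the budget. ∎

### E.3 Growing Budget

*Proof of the lower bound in Theorem 4.4.* Take $\varepsilon=1/20$, so that a unit is $n^2/2$. Put $M=c\,nd$ and $c'=240c$. We may assume $L\ge9$, $c\le L$ and $Q_{\mathcal A}(M)\le Lnd$, since otherwise the claim is immediate. Lemma C.1 then gives $N\ge L/3$.

Let $k\ge4$ be a power of two, and let $\ell\ge1$. Call a range of $3k^\ell$ indices *cheap* if it contains at most $M$ reads of a fixed optimal execution and at most $36rk^\ell n^2$ gates of type $\exp$ or $\log$. Suppose a cheap range exists, and renumber it as $(0,3k^\ell]$. Choose $a_0$ uniformly from $\{0,\dots,k^\ell-1\}$. We apply (8) to two trees on $(a_0,a_0+k^\ell]$. In both, $\rho$ ranges over $1,k,\dots,k^{\ell-1}$.

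*The $k$-ary tree.* In a node $(a,a+k\rho]$, each child other than the first gives $\rho$ units, unless it is missed from $a$. For fixed $a<2k^\ell$, these children are disjoint over all $\rho$. So at most $c'$ of them are missed, by Lemma E.1. The probability that $a$ starts a node of length $k\rho$ is at most $1/(k\rho)$. Taking expectations,
$$72rk^\ell\ge\ell(k-1)k^{\ell-1}-2c'k^{\ell-1},\qquad\text{so}\quad\ell=O(r+c/k).$$

*The binary tree.* Consider a node $(a,a+2\rho]$. Suppose that, for both $a'=a$ and $a'=a+\rho$, the range $(a'+\rho,a'+k\rho]$ is not missed from $a'$. Then both children hold all of $(a+2\rho,a+k\rho]$, which gives $(k-2)\rho$ units. For fixed $a'<2k^\ell$, these ranges are disjoint over all $\rho$. The probability that $a'$ starts a child of length $\rho$ is at most $1/\rho$. Hence
$$72rk^\ell\ge(k-2)\big(\ell k^\ell/2-2c'k^\ell\big),\qquad\text{so}\quad\ell=O(c+r/k).$$

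Let $\mu=\min(c,r)$ and $x=\max(c,r)/\mu$, and choose $k\in[4x,8x)$. One of the two bounds gives $\ell=O(\mu)$. So no range is cheap when $\ell$ is a sufficiently large constant multiple of $\mu$. Fix such an $\ell$, and put $N_0=3k^\ell$. Since $8x\le(1+x)^3$ and $(1+x)^\mu\le\binom{c+r}{c}$, we have $N_0\le\binom{c+r}{c}^{O(1)}$.

If $N_0>N$, the claim follows from $Q_{\mathcal A}\ge nd$. Otherwise there are at least $L/(6N_0)$ disjoint ranges of length $N_0$. At most $L/(12N_0)$ of them contain more than $12rN_0n^2$ gates of type $\exp$ or $\log$. None of the others is cheap, so each contains more than $M$ reads. Therefore
$$Q_{\mathcal A}(M)\ge\frac{LM}{12N_0}\ge\frac{Lnd}{\binom{c+r}{c}^{O(1)}}.\qquad∎$$
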